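\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\up}{\overline{\theta}}
\newcommand{\lo}{\underline{\theta}}

\begin{document}

\title{Fast convergence to equilibrium in the capacity allocation game with arbitrary routes and smoothed capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
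\maketitle

\begin{abstract}
In the capacity allocation game of G\k{a}sior and Drwal, network links divide their capacities among flows with isoelastic utilities. The Pareto-optimal Nash equilibrium which they construct is a weighted max-min fair allocation, and in the worst case every decentralized protocol needs linearly many rounds to approximate it. We study the dynamics in which each link plays a best response to the rates offered by the other links. Suppose that the capacities carry independent log-normal or log-Laplace noise of size $\sigma$. We prove that, with high probability, every rate is within relative error $\varepsilon$ of its equilibrium value after $\sigma^{-1}\log^{O(1)}N+O(\log(1/\varepsilon))$ rounds, where $N$ bounds the size and the numerical range of the instance, including $1/\sigma$. The bound holds for routes of any length, from every initial state and under asynchronous updates. It also holds when the routing matrix is replaced by an arbitrary nonnegative matrix, a setting which contains dominant resource fairness and the random greedy independent set. No decentralized protocol can improve the dependence on $\sigma$ by more than polylogarithmic factors.

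\medskip
\noindent
\textit{\textbf{Keywords:} computer networks, algorithmic game theory, max-min fairness, smoothed analysis}
\end{abstract}

\section{Introduction}

A self-managed network has no central authority which could compute transmission rates. Each link divides its own capacity, and a flow is transmitted at the smallest rate granted along its path. The decision of one link changes the capacity left over at its neighbors, which changes their decisions in turn. Such a network is useful only if these adjustments die out quickly.

G\k{a}sior and Drwal \cite{GD} modeled this situation as a game whose players are the links. Their Iterated Allocation Algorithm computes a strongly Pareto-optimal Nash equilibrium in at most as many iterations as there are links. On random instances they observed that a few iterations were enough, whatever the size of the network. This raises the question of whether selfish links can reach this equilibrium in a time which hardly depends on the network.

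In the worst case they cannot, because the rate of a flow may depend strongly on a capacity at the far end of the network. We show that this requires finely tuned capacities. After a small smooth perturbation of the capacities, a simple selfish rule converges fast on every topology.

\subsection{Related Work}

The equilibrium of \cite{GD} is a weighted max-min fair allocation, whose distributed computation has been studied since the early 1980s \cite{Jaffe,BG}. The update rule analyzed below is the classical one behind explicit rate protocols. Its convergence time has been bounded by the number of distinct bottleneck rates \cite{Charny}, and, for related protocols, by the length of the longest chain of dependent bottlenecks \cite{RosTsai,Jose}. Both quantities can equal the number of links even when capacities are random (Example \ref{ex:complete}). The worst-case complexity of rate updates is studied in \cite{AMO,FMS}. The propagation of perturbations through bottlenecks is quantified in \cite{QTBS}, with a bound exponential in the diameter of the bottleneck structure.

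Faster methods are known for relaxed goals, such as fairness on a discrete scale of rates \cite{AS}; see \cite{Namyar} for the approximations used in centralized traffic engineering. Algorithms with polylogarithmically many rounds exist for fair packing \cite{MSZ,DFO} and for packing linear programs \cite{DK}. They approximate an objective value, in time polynomial in the inverse error. In contrast, we ask for every individual rate, to high accuracy.

Smoothed analysis is due to Spielman and Teng \cite{ST}; see \cite{Dey} for a recent application in distributed computing. Closest in spirit to our result are the bounds on the depth of the random greedy independent set by Blelloch, Fineman and Shun \cite{BFS} and by Fischer and Noever \cite{FN}, and the parallel simulation of single-site dynamics by Liu and Yin \cite{LY}. From this line of work we take the idea of counting dependency chains ordered in time. We also use the standard treatment of asynchronous iterations by bracketing \cite{BT}, and a form of loop erasure \cite{Lawler}.

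\subsection{Original contribution}

The main result is Theorem \ref{thm:main}. For independent $\kappa$-smooth capacities, where $1/\kappa$ is roughly the relative size of the noise, it bounds the convergence time by $O(\kappa\log^{23}N+\log(1/\varepsilon))$ rounds with high probability. We have not tried to reduce the exponent. Apart from $N$, which bounds the size and the numerical range of the data, no parameter of the network enters the bound. Routes may be long, links may carry many flows, and a flow may consume different amounts of capacity on different links.

The main difficulty is that a link has a single random capacity, while its error may return to it many times through its neighbors. Along a dependency chain the same random number is therefore used repeatedly. We reveal each capacity only partially, at a scale adapted to the chain, and control the repeated visits by a bound on walks in a changing matrix (Lemma \ref{lem:walk}).

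Theorem \ref{thm:lower} shows that the factor $\kappa$ is necessary up to logarithms. It also shows that for long routes smoothness cannot be weakened to a bounded density. Finally, under the assumptions of Theorem \ref{thm:main} the exact equilibrium can be computed in parallel arithmetic time $\kappa\log^{O(1)}N$, although the problem is P-hard in the worst case.

\subsection{Organization of paper}

Section \ref{sec:game} defines the game, its equilibrium and the noise. Section \ref{sec:alg} presents the dynamics, the main theorem and its proof. Section \ref{sec:props} contains the lower bounds and the consequences for parallel computation. Section \ref{sec:concl} concludes.

\section{Capacity allocation game}\label{sec:game}

\subsection{Definition of the game}

There are $L$ links with capacities $c_l>0$, and $R$ flows. One unit of rate of flow $r$ consumes $a_{lr}\geq0$ units of capacity of link $l$. The matrix ${\bf A}=[a_{lr}]$ has no zero row or column, and $P_r=\{l:a_{lr}>0\}$ is the route of flow $r$. In \cite{GD} all entries are $0$ or $1$.

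Player $l$ chooses allocations $s_{lr}\geq0$ with $\sum_ra_{lr}s_{lr}\leq c_l$, and receives
$$
Q_l({\bf S})=\sum_{r:\,l\in P_r}a_{lr}b_ru_r(x_r),\qquad x_r=\min_{j\in P_r}s_{jr}.
$$
The utilities are isoelastic, $u_r'(x)=w_rx^{-\gamma}$, and $b_r,w_r,\gamma>0$. Put
$$
v_r=(b_rw_r)^{1/\gamma},\qquad\mu_l(r)=a_{lr}v_r,\qquad\mu_l(F)=\sum_{r\in F}\mu_l(r).
$$
We call $x_r/v_r$ the {\it level} of flow $r$. Two flows have equal marginal payoffs per unit of capacity exactly when their levels are equal.

\subsection{The equilibrium}

{\it Progressive filling} raises the levels of all flows together, starting from zero. When a link becomes full we say that it {\it saturates}, and all flows through it stop growing. Let $t_l$ be the level at which link $l$ saturates, with $t_l=\infty$ if it never does. Flow $r$ stops at level $T_r=\min_{l\in P_r}t_l$, with the rate $x_r^*=v_rT_r$. The load, the slack and the slope of link $l$ at level $u$ are
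$$
y_l(u)=\sum_r\mu_l(r)\min\{u,T_r\},\quad g_l(u)=c_l-y_l(u),\quad n_l(u)=\mu_l\{r:T_r\geq u\}.
$$
We write $n_l(u+)=\mu_l\{r:T_r>u\}$. Note that $u\,n_l(u)\leq y_l(u)$.

The vector ${\bf x}^*$ is the weighted max-min fair allocation. It is the only feasible rate vector in which every flow crosses a full link on which no flow has a higher level \cite{BG}. The output of the Iterated Allocation Algorithm has this property: the level which a link grants never decreases during that algorithm, and flows are frozen by a full link at its current level. Hence, for routing matrices, $s_{lr}=x_r^*$ for $l\in P_r$ is the equilibrium ${\bf S}^{II}$ of \cite{GD}. For general matrices and suitable weights, ${\bf x}^*$ is the weighted dominant resource fair allocation \cite{DRF}.

With our random capacities the finite $t_l$ are almost surely distinct (see the proof of Lemma \ref{lem:regular}), and we assume this throughout Section \ref{sec:alg}. Each flow $r$ then has a unique {\it bottleneck} $h\in P_r$ with $t_h=T_r$. Let $K_h$ be the set of flows whose bottleneck is $h$, so that $n_h(t_h)=\mu_h(K_h)>0$ when $t_h<\infty$.

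\begin{remark}\label{rem:history}
The {\it history} up to level $u$ is the list of links saturated at levels at most $u$, together with these levels. It determines all loads up to $u$ and the capacities of the saturated links. It does not change if the capacities of unsaturated links $j$ are replaced by any values greater than $y_j(u)$, including $\infty$.
\end{remark}

\subsection{Smoothed capacities}

\begin{definition}
Let $\kappa\geq1$. A positive random variable is {\it $\kappa$-smooth} if it has a density $f$ such that $f(x)\leq4f(x')$ whenever $x,x'>0$ are within a factor $1+1/\kappa$ of each other.
\end{definition}

\begin{example}\label{ex:noise}
Let $c_l=\bar c_le^{\sigma X_l}$, with arbitrary nominal values $\bar c_l\in[N^{-1/2},N^{1/2}]$, independent $X_l$, and $0<\sigma\leq1/10$. If $X_l$ has the Laplace density $e^{-|x|}/2$, then $c_l$ is $(2/\sigma)$-smooth. If $X_l$ is standard normal, continue its log-density linearly outside $|x|\leq3\sqrt{\log N}$ and normalize. This changes its law by $O(N^{-4})$ in total variation, and makes $c_l$ smooth with $\kappa=O(\sqrt{\log N}/\sigma)$. In both cases, for $L\leq N$, all capacities lie in $[1/N,N]$ with probability $1-O(N^{-3})$.
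\end{example}

\section{Algorithm for computing strategies}\label{sec:alg}

\subsection{Best responses to offered rates}

Each link $l$ announces a level $\theta_l\in[0,\infty]$, which is an offer of the rate $v_r\theta_l$ to each of its flows $r$. It repeatedly executes Algorithm \ref{alg}. Step 1 needs only a control packet which collects the two smallest levels along a route.

\begin{algorithm}[ht]
\caption{Update of link $l$}\label{alg}
\begin{algorithmic}[1]
\State $d_{lr}\leftarrow\min\{\theta_j:j\in P_r\setminus\{l\}\}$ for each flow $r$ through $l$, where $\min\emptyset=\infty$
\State $\theta_l\leftarrow\sup\{t\geq0:\sum_r\mu_l(r)\min\{t,d_{lr}\}\leq c_l\}$
\State $s_{lr}\leftarrow v_r\min\{\theta_l,d_{lr}\}$ for each flow $r$ through $l$
\end{algorithmic}
\end{algorithm}

The chosen strategy is feasible. It equalizes the marginal payoffs of the flows which are not limited elsewhere, so it is a best response to the offers of the other links. From the state $\theta\equiv\infty$ it gives the one-step strategy of \cite{GD}.

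Updates may be asynchronous and may use delayed information. A {\it schedule} is divided into {\it rounds} so that every link updates at least once in each round, and every level read in round $n$ was computed in round $n-1$ or $n$. The initial levels count as computed in round $0$.

\begin{example}\label{ex:complete}
Take one local flow on each link and one flow through each pair of links. Every link saturates and any two links share a flow. Hence for almost all capacities the bottlenecks form a dependency chain of length $L$, and the bounds based on such chains are linear in $L$.
\end{example}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N\geq\max\{2,L,R,\kappa\}$, and let all nonzero $\mu_l(r)$ lie in $[1/N,N]$. Let the capacities be independent and $\kappa$-smooth, and let $p_0$ be the probability that one of them lies outside $[1/N,N]$.

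With probability at least $1-1/N-p_0$, simultaneously for all initial levels, all schedules and all $\varepsilon\in(0,1)$, every update made after round
$$
C\left(\kappa\log^{23}N+\log(1/\varepsilon)\right)
$$
gives $|s_{lr}-x_r^*|\leq\varepsilon x_r^*$ for all flows $r$ through the updating link $l$. Moreover, after $C\kappa\log^{23}N$ rounds the smallest level on each route is announced by its bottleneck alone.
\end{theorem}

Here ${\bf x}^*$ is the equilibrium for the realized capacities. We may assume that $N$ exceeds a large absolute constant, since enlarging it to that constant affects only $C$.

The proof has four parts. We enclose all executions between two deterministic sequences. We cut the range of levels into short windows, in each of which only $O(\log N)$ links of a route matter. Within a window we bound the errors by a linear recursion. Finally, we show that the powers of its matrix decay in expectation.

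\subsection{Upper and lower bounds on levels}

Let $\Phi(\theta)$ be the result of applying steps 1 and 2 at all links simultaneously. The map $\Phi$ reverses the coordinatewise order.

The vector ${\bf t}=(t_l)$ is a fixed point of $\Phi$. Indeed, for $\theta={\bf t}$ we have $d_{lr}=T_r$ if $r\notin K_l$, and $d_{lr}>t_l$ if $r\in K_l$. The sum in step 2 thus equals $y_l(t)$ for $t\leq t_l$, and exceeds $c_l$ beyond $t_l$. Since offers are at least as large as allocations, this also shows that $s_{lr}=x_r^*$ is a Nash equilibrium for every nonnegative ${\bf A}$.

Define $\lo^0\equiv0$, $\up^0\equiv\infty$, $\lo^{n+1}=\Phi(\up^n)$ and $\up^{n+1}=\Phi(\lo^n)$. By induction on $n$, we have $\lo^n\leq{\bf t}\leq\up^n$, and
\begin{equation}\label{sandwich}
\text{every level computed by $l$ in round $n$ or later lies in }[\lo^n_l,\up^n_l].
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\up\geq{\bf t}$, $\lo=\Phi(\up)$ and $H\leq\infty$. For $t_h<H$ put $\beta_h=\min\{\up_h,H\}-t_h$. If $u\leq\min\{t_j,H\}$ and $n_j(u)>0$, then
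$$
\lo_j\geq\min\left\{H,\;u+\frac{g_j(u)-E_j(u)}{n_j(u)}\right\},\quad\text{where }E_j(u)=\sum_{h:\,t_h<u}\mu_j(K_h)\beta_h.
$$
\end{lemma}

\begin{proof}
Let $t\leq H$. A flow through $j$ with $T_r<u$ has a bottleneck $h\neq j$, so $\min\{t,d_{jr}\}\leq T_r+\beta_h$. For the other flows this minimum is at most $t$. Hence the sum in step 2 is at most $y_j(u)+E_j(u)+n_j(u)(t-u)$.
\end{proof}

\subsection{Windows and critical links}

Put $\zeta=N^{-6}$ and $D=\lceil60\log N\rceil$. A number $\eta=\Theta(\log^{-21}N)$ is fixed in \eqref{eta} below; it satisfies $1/N\leq\eta\leq1$. Let
$$
\lambda_\nu=\tfrac12N^{-3}\left(1+\frac{\eta}{4\kappa}\right)^\nu,\qquad\nu=0,\ldots,J,
$$
where $J$ is the first index with $\lambda_J\geq N^2$. Then $J=O(\kappa\eta^{-1}\log N)$ and $J\leq N^3$. The intervals $(\lambda_{\nu-1},\lambda_\nu]$ are called {\it windows}. If the capacities lie in $[1/N,N]$, then $N^{-3}\leq T_r\leq N^2$, so the windows contain all saturation levels.

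A link $j$ is {\it critical} for the window which starts at $\lambda$ if
$$
y_j(\lambda)<c_j\leq(1+1/\kappa)\,y_j(\lambda).
$$

\begin{lemma}\label{lem:regular}
The following event $\cE$ has probability at least $1-p_0-5N^{-3}$.
\begin{enumerate}
\item[(a)] All capacities lie in $[1/N,N]$, and no $t_l$ equals any $\lambda_\nu$.
\item[(b)] If $i\neq j$, $t_i\leq t_j$ and $t_i<\infty$, then $g_j(t_i)\geq\zeta y_j(t_i)$. Consequently $t_j\geq(1+\zeta)t_i$.
\item[(c)] For each window, starting at $\lambda$, each flow with $T_r>\lambda$ crosses at most $D$ critical links.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\neq j$ and all capacities except $c_j$. Let $y$ be the value of $y_j(t_i)$ when $c_j=\infty$. Making $c_j$ infinite does not change the loads up to $t_j$, so the pair can violate (b) only if $c_j\in[y,(1+\zeta)y]$. By smoothness, the density of $c_j$ on $[y,(1+1/\kappa)y]$ is at most $4\kappa/y$. Thus (b) fails with probability at most $4\kappa\zeta L^2\leq4N^{-3}$. Its second assertion holds because $y_j(u)/u$ is nonincreasing. Similarly, $t_l=\lambda_\nu$ holds for at most one value of $c_l$.

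For (c), fix $r$, $\lambda$ and the capacities outside $P_r$. Let $\hat y_j$ be the loads at level $\lambda$ when all links of $P_r$ have infinite capacity. By Remark \ref{rem:history}, $T_r>\lambda$ holds exactly when $c_j>\hat y_j$ for all $j\in P_r$, and then $y_j(\lambda)=\hat y_j$. Rescaling the interval of integration by $1+1/\kappa\leq2$ gives
$$
p_j:=\Pr[\hat y_j<c_j\leq(1+1/\kappa)\hat y_j]\leq8\Pr[c_j\leq\hat y_j].
$$
If $X$ is the number of critical links on $P_r$, then
$$
\E\left[(9/8)^X;\,T_r>\lambda\right]=\prod_{j\in P_r}\left(\Pr[c_j>\hat y_j]+p_j/8\right)\leq1.
$$
Hence $\Pr[X>D,\,T_r>\lambda]\leq(8/9)^D\leq N^{-7}$. Sum over flows and windows.
\end{proof}

\subsection{A linear recursion for errors}

Fix a window, with start $\lambda$ and width $W=\lambda\eta/(4\kappa)\in[N^{-6},N^2]$. Until Subsection \ref{sec:proof} we use new units. Level $\lambda+uW$ is called $u$, so the window is $(0,1]$. The load of link $j$ is measured in units of $y_j(\lambda)/(4\kappa)$, so $\mu_j(r)$ is multiplied by $\eta\lambda/y_j(\lambda)$.

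In these units $n_j(0)\leq\eta$, every nonzero $\mu_j(r)$ is at least $\zeta$, and the set of critical links is $\cC=\{j:0<g_j(0)\leq4\}$. On $\cE$ we also have $\sum_r\mu_j(r)\leq1/\zeta$. Let $\cB\subseteq\cC$ be the set of links which saturate in the window. On $\cE$, distinct saturation levels in the window differ by at least $\zeta$, and $g_j(t_h)\geq4\zeta$ whenever $h\in\cB$ and $t_j>t_h$.

For $j\in\cC$ let $F_j$ be the set of flows through $j$ with $T_r>0$, and for $u\in[0,1]$ define
$$
m_j(u)=\max\{n_j(u),\,g_j(u)/4,\,\zeta\},\qquad\delta_j(u)=\frac{g_j(u)}{4m_j(u)}.
$$
Both are at most $1$, and $m_j$ is nonincreasing. We define $m_j(u+)$ in the same way from $n_j(u+)$. A small $\delta_j(u)$ means that $j$ is about to saturate. For $h\in\cB$ and $r\in K_h$, let $\Delta_r$ be the minimum of $\delta_j(t_h)$ over critical $j\in P_r\setminus\{h\}$, or $1$ if there is no such link. Put
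$$
Z_h=\sum_{r\in K_h}\frac{\mu_h(r)}{n_h(t_h)}\cdot\frac1{\Delta_r}.
$$
On $\cE$ we have $1\leq Z_h\leq1/\zeta$. This number is large when $h$ nearly ties with other links on its routes. In that case a small error may cause $h$ to withdraw its restriction completely.

For $i,h\in\cB$ define
\begin{equation}\label{matrix}
M_{ih}=\frac2{n_i(t_i)}\sum_{j\in\cC}\;\sum_{r\in F_i\cap F_j,\;T_r>t_h}\mu_i(r)\Big[\rho_{jr}+4Z_h\min\{1,\rho_{jr}\}\Big],
\end{equation}
where $\rho_{jr}=\mu_j(K_h)/m_j(T_r)$. Note that $M_{ih}=0$ unless $t_h<t_i$. For $\up\geq{\bf t}$ define the truncated errors
$$
z_h(\up)=\min\{\up_h-t_h,\;1/(2Z_h)\},\qquad h\in\cB.
$$

\begin{lemma}\label{lem:linear}
Assume $\cE$. Let $\up\geq{\bf t}$, and suppose that $\up_h-t_h\leq\epsilon\leq N^{-32}$, in the original units, for all links saturated in earlier windows. Then
$$
{\bf z}(\Phi^2(\up))\leq{\bf M}\,{\bf z}(\up)+N^{32}\epsilon\,\one.
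$$
\end{lemma}

\begin{proof}
Put $\lo=\Phi(\up)$ and $\epsilon'=\epsilon/(W\zeta^2)\leq1$. We use Lemma \ref{lem:lower} with $H=2$. Earlier windows contribute at most $\zeta\epsilon'$ to each $E_j(u)$.

Consider a flow $r$ with $u:=T_r\leq1$ and a link $j\in P_r$, so that $n_j(u)\geq\zeta$. If $u<0$, Lemma \ref{lem:lower} gives $\lo_j\geq u-\epsilon'$. If $u>0$, the same lemma at level $0$ gives $\lo_j\geq-\epsilon'$, and it gives $\lo_j\geq2$ when $j\notin\cC$. For $u>0$ and $j\in\cC$ we claim that
\begin{equation}\label{lowerlevel}
\lo_j\geq u+\delta_j(u)-\min\{2,\,E_j(u)/m_j(u)\}-\epsilon'.
\end{equation}
If $E_j\geq2m_j$, this follows from $u+\delta_j\leq2$. Otherwise either $m_j=n_j$, or $m_j=g_j/4\geq n_j$ and $E_j<g_j$. In both cases $(g_j-E_j)/n_j\geq4\delta_j-E_j/m_j$, and Lemma \ref{lem:lower} gives \eqref{lowerlevel}.

Let $A_r=\epsilon'$ if $T_r<0$, and otherwise let
$$
A_r=\epsilon'+\sum_{j\in P_r\cap\cC}\min\{2,\,E_j(T_r)/m_j(T_r)\}.
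$$
Fix $i\in\cB$ and put $\beta'=\min\{\Phi_i(\lo),2\}-t_i\geq0$. Compute $d_{ir}$ from $\lo$. By the bounds above, $\min\{t_i+\beta',d_{ir}\}-T_r$ is at least $-A_r$ for every flow through $i$. For $r\in K_i$ it is at least $\min\{\beta',\Delta_r\}-A_r$. The $\mu_i$-weighted sum of these differences is at most zero, because the levels $T_r$ fill link $i$ exactly. Therefore
$$
\sum_{r\in K_i}\mu_i(r)\min\{\beta',\Delta_r\}\leq\sum_r\mu_i(r)A_r.
$$
By Markov's inequality, at least half of the $\mu_i$-weight of $K_i$ has $\Delta_r\geq1/(2Z_i)$. Since $2-t_i\geq1$, we obtain
\begin{equation}\label{upperlevel}
z_i(\Phi^2(\up))\leq\frac2{n_i(t_i)}\sum_r\mu_i(r)A_r.
\end{equation}

For $h\in\cB$ and any $\rho\geq0$ we have
$$
\min\{2,\rho\beta_h\}\leq z_h(\up)\big[\rho+4Z_h\min\{1,\rho\}\big].
$$
This is clear if $z_h=\beta_h$. Otherwise $z_h=1/(2Z_h)$, and it follows from $\beta_h\leq2$. Now expand $E_j(T_r)$ in \eqref{upperlevel}, use the subadditivity of $\min\{2,\cdot\}$, and apply the last inequality to each term. The links of $\cB$ contribute at most $({\bf M}{\bf z})_i$. The remaining terms total at most $4L\epsilon'/\zeta^2\leq N^{32}\epsilon$.
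\end{proof}

\subsection{Decay of dependency chains}

The entries of ${\bf M}$ may be polynomially large, and they are strongly dependent. Nevertheless, the following holds.

\begin{proposition}\label{prop:decay}
For every window and every $k\geq0$, $\;\E[\one^T{\bf M}^k\one;\,\cE]\leq2N^28^{-k}$.
\end{proposition}

The proof needs three lemmas. The first concerns walks in a matrix whose rows may be replaced adaptively, but only when they are visited. It needs no bound on column sums.

\begin{lemma}\label{lem:walk}
Consider a rooted tree with finite branching. Each vertex $\omega$ has a nonrandom position $x(\omega)$ in a finite set, and a $\sigma$-field $\cF_\omega$ containing that of its parent. It also has a factor $\varphi(\omega)\geq0$ and a nonnegative matrix $G^\omega$ with row sums at most $\Lambda$, both $\cF_\omega$-measurable. Suppose that for every $\omega$:
\begin{enumerate}
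\item[(i)] for each child $\omega'$, the matrices $G^{\omega'}$ and $G^\omega$ differ only in row $x(\omega')$;
\item[(ii)] for each position $y$, the sum of $\E[\varphi(\omega')\mid\cF_\omega]$ over the children at position $y$ is at most $G^\omega(y,x(\omega))$.
\end{enumerate}
Let the weight of a downward path be the product of the factors after its first vertex. Then, given $\cF_\omega$, the paths of length $k$ from $\omega$ which end at a given position $y$ have expected total weight at most $(4\Lambda)^k$.
\end{lemma}

\begin{proof}
We prove by induction the bound $C_k\Lambda^k$, where $C_k\leq4^k$ is the Catalan number. The case $k=0$ is trivial.

Let $x_0,\ldots,x_k$ be the positions along a path. Cut off the block which starts at the first index $a\geq1$ with $x_a=x_k$ and ends at $k$. Repeat this on $x_1,\ldots,x_{a-1}$. This divides $1,\ldots,k$ into blocks of lengths $k_1+1,\ldots,k_p+1$. Block $e$ starts with the first visit after time $0$ to some position $z_e$, and ends at $z_e$. Put $z_0=x_0$, and note that $z_p=y$.

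Fix $p$ and all $k_e,z_e$. Before the first step of block $e$, row $z_e$ is still that of $G^\omega$, by (i). By (ii), this step contributes at most $G^\omega(z_e,z_{e-1})$ in conditional expectation. The remaining $k_e<k$ steps contribute at most $C_{k_e}\Lambda^{k_e}$, by the induction hypothesis. Taking conditional expectations from the last block to the first bounds the total by the product of these quantities.

The sum of $\prod_eG^\omega(z_e,z_{e-1})$ over $z_1,\ldots,z_{p-1}$ is an entry of $(G^\omega)^p$, hence at most $\Lambda^p$. The sum of $\prod_eC_{k_e}$ over all $p$ and all block lengths equals $C_k$.
\end{proof}

Condition on the history up to level $0$ and on the set $\cC$. We may assume that every flow with $T_r>0$ crosses at most $D$ critical links, as otherwise $\cE$ fails. We now define an {\it exploration} of the window, which follows a dependency chain and reveals as little as possible.

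Its state consists of a position $x\in\cC$, a clock $u\leq1$, a subprobability vector $\pi$ on flows, and, for each $j\in\cC$, a scale $\bar m_j$ and a row $G(j,\cdot)$ indexed by $\cC$. Initially $\bar m_j=1$ and $G(j,z)=\mu_j(F_z)/\eta$. The history is always observed up to the clock. Let $\pi_j$ be the restriction of $\mu_j$ to the flows with $T_r>u$, normalized to have mass one, or zero if there are no such flows. To {\it arrive} at $h$ means to set, in this order,
$$
x=h,\quad u=t_h,\quad G(h,z)=\frac{\mu_h(K_h\cap F_z)}{n_h(t_h)},\quad\pi=\frac1D\sum_{j\in\cC}G(h,j)\pi_j.
$$
An exploration starts by arriving at a prescribed $h\in\cC$, which requires $t_h\leq1$. Each of its steps consists of an optional wait followed by one of three moves. A move changes the position from $x$ to a prescribed $y\in\cC$.

\begin{itemize}
\item {\it Wait for $r$.} This requires $u<T_r\leq1$. Its factor is $\pi(r)/\max\{\zeta,T_r-u\}$. The clock advances to $T_r$.

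\item {\it Probe $(y,q)$}, for an integer $0\leq q\leq\log_2(1/\zeta)$. The clock advances to the first $u'\geq u$ with $n_y(u'+)\leq2^{-q}$. This requires $u'\leq1$ and $u'<t_y$. The value $m=m_y(u'+)$ is observed, and the factor is $G(y,x)\bar m_y/m$. Afterwards $\bar m_y=m$ and
$$
G(y,z)=\mu_y\{r\in F_z:T_r>u'\}/m+1_{\{t_z=u'\}}.
$$

\item {\it Saturate $y$.} This requires $u<t_y\leq1$. Its factor is
$$
\frac{G(y,x)\,\bar m_y}{n_y(t_y)\max\{\zeta,t_y-u\}}.
$$
Afterwards the exploration arrives at $y$.

\item {\it Return to $y$.} This requires $t_y\leq u$. Its factor is $G(y,x)$, and $\pi$ is replaced by $\pi_x$.
\end{itemize}

An exploration is specified by a nonrandom list of such instructions. Its weight is the product of its factors. If a requirement fails, the current and all later factors are zero and the rows stay unchanged. All row sums are almost surely at most $D+1\leq2D$.

\begin{lemma}\label{lem:step}
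There is $B=O(\log^4N)$, independent of $\eta$, such that given the observations of any exploration, the expected sum of the factors of all possible next steps to $y$ is at most $B\,G(y,x)$.
\end{lemma}

\begin{proof}
A probe of $j$ at level $u_0$ with result $m$ either reveals $g_j(u_0)=4m$, or only shows that $g_j(u_0)\leq4m$. In both cases the slope of $j$ is at most $m$ from then on. The initial information $g_j(0)\leq4$ is of the second kind, with $m=1$.

If the slack of $j$ has been revealed, it stays at least $3m$ until level $1$. Then $j$ does not saturate in the window, and in every later probe the ratio of the old scale to the new one is at most $2$.

Consider the unsaturated critical links whose slack has not been revealed. By Remark \ref{rem:history}, the observations only confine each of their capacities to an interval determined by the revealed data. These capacities are therefore conditionally independent, with their original densities restricted to the intervals. At clock $u$, the interval for $g_j(u)$ starts at $0$. An observation with result $m\geq\bar m_j$ gives an upper limit of at least $4m-m$, so the interval has length at least $3\bar m_j$. By smoothness the density varies by a factor of at most $4$ on it, and thus
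\begin{equation}\label{density}
\text{the conditional density of $g_j(u)$ is at most $2/\bar m_j$.}
\end{equation}

Put $\ell=1+\log(1/\zeta)$. For a probe, apply \eqref{density} after advancing the clock. The expectation of $\bar m_y/m$ is at most
$$
2\int_0^4\frac{dg}{\max\{\zeta,g/4\}}=8\ell.
$$
For a saturation, fix all other capacities as well. Then $t_y$ is the first level at which the load of $y$, computed with $c_y=\infty$, has grown by $g_y(u)$. The substitution $dg=n_y(t)\,dt$ in \eqref{density} gives
\begin{equation}\label{fire}
\E\left[\frac{\bar m_y}{n_y(t_y)\max\{\zeta,t_y-u\}};\;t_y\leq1\right]\leq2\int_u^1\frac{dt}{\max\{\zeta,t-u\}}\leq2\ell.
\end{equation}
A flow which stops in the window is stopped by one of its at most $D$ critical links. Since $\bar m_y\geq n_y(t_y)$, inequality \eqref{fire} bounds the expected sum of the factors of all waits by $2D\ell$. Waiting changes no row, and the estimates for moves remain valid after it. Summing over the $O(\ell)$ moves gives $B=(1+2D\ell)\cdot O(\ell^2)$.
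\end{proof}

\begin{lemma}\label{lem:dominate}
On $\cE$, the number $\one^T{\bf M}^k\one$ is at most $(136D\eta)^k$ times the total weight of the explorations with between $2k$ and $4k$ steps.
\end{lemma}

\begin{proof}
The clock is always a saturation level, so on $\cE$ the truncation of time differences at $\zeta$ has no effect. Consider an exploration which has just arrived at $h$. All its probes were made before $t_h$. Put
$$
\Psi(\pi)=1+\sum_{r:\,T_r>t_h}\frac{\pi(r)}{T_r-t_h}.
$$

We first bound $Z_h$. Let $j\neq h$ be a critical link which carries a flow of $K_h$. Feasibility of ${\bf x}^*$ gives $\sum_{T_r>t_h}\mu_j(r)(T_r-t_h)\leq g_j(t_h)$. By Jensen's inequality, $n_j(t_h+)/g_j(t_h)\leq\Psi(\pi_j)-1$. Moreover, $m_j(t_h)\leq m_j(t_h+)+\mu_j(K_h)$ and $g_j(t_h)\geq4\zeta$. Hence
$$
\frac1{\delta_j(t_h)}\leq\left(1+\frac{\mu_j(K_h)}{m_j(t_h+)}\right)\big(4\Psi(\pi_j)-3\big).
$$
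Write $\alpha_j=G(h,j)\mu_j(K_h)/m_j(t_h+)$. From $Z_h\leq1+\sum_{j\neq h}G(h,j)/\delta_j(t_h)$ we get $Z_h\leq4D\Psi(\pi)+4\sum_{j\neq h}\alpha_j\Psi(\pi_j)$. The bracket in \eqref{matrix} is therefore at most
\begin{equation}\label{bracket}
17D\,\Psi(\pi)\,\rho_{jr}+16\sum_{j'\neq h}\alpha_{j'}\Psi(\pi_{j'})\min\{1,\rho_{jr}\}.
\end{equation}

We match the two terms with the following continuations, respectively:
\begin{enumerate}
\item[(S)] probe $(j,q)$, saturate $i$;
\item[(L)] probe $(j',0)$, return to $h$, probe $(j,q)$, saturate $i$.
\end{enumerate}
At most one wait is inserted, before one of the last two moves.

Group the terms $(j,r)$ of \eqref{matrix} by $j$ and by the integer $q$ with $2^{-q-1}<n_j(T_r)\leq2^{-q}$. Fix a nonempty group, and let $u_q$ be the first $u\geq t_h$ with $n_j(u+)\leq2^{-q}$. For each flow of the group, $u_q<T_r\leq\min\{t_i,t_j\}$. Also $n_j(u_q+)\leq2n_j(T_r)$ and $g_j(u_q)\leq g_j(T_r)+n_j(u_q+)$, so $m_j(u_q+)\leq2m_j(T_r)$.

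For an unsaturated link $y$, the product $G(y,x)\bar m_y$ is at least the $\mu_y$-weight of the flows of $F_x$ which were still growing after the last probe of $y$, or after level $0$ if there was none. This gives three bounds.
\begin{itemize}
\item The first two moves of (L) leave the clock at $t_h$, set $\pi=\pi_{j'}$, and have weight at least $\alpha_{j'}$.
\item The probe $(j,q)$ has factor at least $\rho_{jr}/2$ for each $r$ in the group. The only exception is (L) with $j=j'$. There $G(j,h)\geq1$, so the factor is at least $1$.
\item The last move has factor at least the $\mu_i$-weight of the group divided by $n_i(t_i)(t_i-u)$, where $u$ is the clock before the move.
\end{itemize}

It remains to produce $\Psi(\pi)$ for the current $\pi$. Multiply $1/(t_i-u)\geq1$ by the factor of the wait, and sum over the choices of the wait. A flow $r'$ with $T_{r'}\leq u_q$ is awaited before the probe $(j,q)$, and one with $u_q<T_{r'}<t_i$ is awaited after it. Each contributes at least $\pi(r')/(T_{r'}-t_h)$. Not waiting contributes
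$$
\frac1{t_i-u_q}\geq\max\Big\{1,\sum_{T_{r'}\geq t_i}\frac{\pi(r')}{T_{r'}-t_h}\Big\}.
$$
The sum is thus at least $\Psi(\pi)/2$.

Comparing with \eqref{matrix} and \eqref{bracket}, we see that $M_{ih}$ is at most $2\cdot17D\cdot2\cdot2=136D$ times the total weight of the continuations which end at $i$. This remains true if every first move to a link other than the starting link is multiplied by $\eta$, because the initial rows contain the factor $1/\eta$. Apply this bound successively along a chain $t_{i_0}<\cdots<t_{i_k}$. Its links are distinct, so at least $k$ factors $\eta$ occur. Summing over chains proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decay}]
The explorations with a given starting link form a tree. By Lemma \ref{lem:step}, it satisfies Lemma \ref{lem:walk} with the matrices $BG$ and $\Lambda=2DB$. We may take $B=\Theta(\log^4N)$, and we choose
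\begin{equation}\label{eta}
\eta=\frac1{8\cdot136D(4\Lambda)^4}=\Theta(\log^{-21}N).
\end{equation}
Summing over the first and the last position, Lemma \ref{lem:dominate} bounds the expectation by $(136D\eta)^kL^2\sum_{n=2k}^{4k}(4\Lambda)^n\leq2N^28^{-k}$.
\end{proof}

\subsection{Convergence to the equilibrium}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:decay}, $\E[\sum_k4^k\one^T{\bf M}^k\one;\,\cE]\leq4N^2$ in each window. By Markov's inequality and Lemma \ref{lem:regular}, with probability at least $1-p_0-9N^{-3}$ the event $\cE$ holds and
$$
\one^T{\bf M}^k\one\leq N^84^{-k}\quad\text{for all windows and all }k.
$$
The rest of the argument is deterministic.

Let $\epsilon_\nu(n)$ be the largest value of $\up^{2n}_h-t_h$, in the original units, over links with $t_h\leq\lambda_\nu$, or zero if there are none. We claim that for some $k_0=O(\log N)$,
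\begin{equation}\label{front}
\epsilon_\nu(\nu k_0+k)\leq N^{-32}2^{-k}\qquad\text{for all }0\leq\nu\leq J,\;k\geq0.
\end{equation}
This is trivial for $\nu=0$. Assume it for $\nu-1$, and let ${\bf z}^k$ be the truncated error of $\up^{2((\nu-1)k_0+k)}$ in window $\nu$. Then ${\bf z}^0\leq\one$, and Lemma \ref{lem:linear} gives ${\bf z}^{k+1}\leq{\bf M}{\bf z}^k+2^{-k}\one$. Therefore
$$
\|{\bf z}^k\|_\infty\leq N^8\Big(4^{-k}+\sum_{a<k}4^{-a}2^{-(k-1-a)}\Big)\leq5N^82^{-k}.
$$
Choose $k_0$ with $2^{k_0}\geq5N^{42}$. For $k\geq k_0$ this bound is below $\zeta/2\leq1/(2Z_h)$, so the truncation is inactive. The error in the original units is then $Wz_h^k\leq N^{-32}2^{-(k-k_0)}$. This proves \eqref{front}.

Let $n=Jk_0+k$ and $\epsilon=N^{-32}2^{-k}$. The bottleneck $h$ of a flow $r$ satisfies $\up_h^{2n}\leq T_r+\epsilon$. Lemma \ref{lem:lower} with $H=\infty$ and $u=T_r$ gives, for every $j\in P_r$,
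\begin{equation}\label{final}
\lo_j^{2n+1}\geq T_r+\frac{g_j(T_r)}{n_j(T_r)}-N^3\epsilon.
\end{equation}
The number $s_{lr}/v_r$ is a minimum of levels announced by the links of $P_r$, one for each link. By \eqref{sandwich}, from round $2n+2$ on it differs from $T_r$ by at most $N^3\epsilon\leq2^{-k}T_r$. Since $Jk_0=O(\kappa\log^{23}N)$, the first assertion follows.

For $j\in P_r\setminus\{h\}$, Lemma \ref{lem:regular}(b) gives $g_j(T_r)/n_j(T_r)\geq\zeta T_r\geq N^{-9}$. The right side of \eqref{final} then exceeds $T_r+\epsilon$, which proves the second assertion.
\end{proof}

\section{Properties of the equilibrium}\label{sec:props}

\subsection{Lower bounds}

A {\it decentralized protocol} works in synchronous rounds, in which links that share a flow may exchange arbitrary messages. Initially each link knows ${\bf A}$, the weights and its own capacity. The protocol may be randomized. It {\it succeeds} if every resulting rate is within $25\%$ of its equilibrium value.

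\begin{theorem}\label{thm:lower}
Suppose that a decentralized protocol succeeds with probability at least $2/3$ for all routing matrices, weights and nominal capacities $\bar c_l$.
\begin{enumerate}
\item[(a)] Without noise, it needs $\Omega(L)$ rounds on some networks.
\item[(b)] If $c_l=\bar c_le^{\sigma X_l}$ with independent Laplace variables $X_l$ and small $\sigma$, it needs $\Omega(\sigma^{-1}/\log(1/\sigma))$ rounds on some networks with $N=O(1/\sigma)$.
\item[(c)] If $c_l=\bar c_l(1+U_l)$ with independent $U_l$ uniform on $[0,1]$, it needs $\Omega(L^{1/3})$ rounds on some networks.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a chain of inverters. There are stages $k=0,\ldots,n$, each with two flows of weight $v_r=1$. Put $B_k=10(k+1)$. Each flow has a private link. Its nominal capacity is $B_k+1$ for $k\geq1$, and $B_0+\xi$ in stage $0$, where $\xi\in\{0,1\}$. Each flow of stage $k\geq1$ also has an inverter link, which it shares with both flows of stage $k-1$, of nominal capacity $B_k+2B_{k-1}+2$. An output link of nominal capacity $B_n+2$ carries one flow of stage $n$ and a new output flow of weight $1/(20(n+1))$.

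Suppose that all capacities are within $0.01$ of their nominal values. Call stage $k$ {\it high} if $k+\xi$ is odd, and {\it low} otherwise. Let the flows of stage $0$ and of the high stages fill their private links. Let the flows of the other low stages fill their inverter links. Then high rates are within $0.01$ of $B_k+1$, and low rates are within $0.03$ of $B_k$. Finally, let the output flow fill its link. Its rate is within $0.04$ of $1$ or of $2$, depending on $\xi$.

This vector is feasible, and each flow has the highest level on the link which it fills. It is therefore ${\bf x}^*$. No rate is within $25\%$ of both possible rates of the output flow.

The output link is at distance $n+1$ from the private links of stage $0$. Use the same noise and the same random choices for both values of $\xi$. After $n$ rounds the output rate is the same in the two executions. If the condition on capacities holds with probability at least $0.99$, the protocol thus fails with probability at least $0.49$ for one value of $\xi$. This proves (a).

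For (b), take $n+1=\lfloor1/(8000\sigma\log(1/\sigma))\rfloor$. There are at most $5(n+1)$ links, with nominal capacities at most $40(n+1)$. The condition holds if all $|X_l|\leq\log(1/\sigma)$, which fails with probability at most $5(n+1)\sigma\leq0.01$.

For (c), replace each link by $n^2$ copies which carry the same flows. Only the smallest capacity among the copies matters. With probability tending to one, each group contains a copy with $U_l\leq10^{-4}/(n+1)$, and then these smallest capacities satisfy the condition. Distances between stages are unchanged, and $L=O(n^3)$.
\end{proof}

\subsection{Parallel computation}

\begin{corollary}\label{cor:parallel}
Under the assumptions of Theorem \ref{thm:main}, and with the same probability, ${\bf x}^*$ can be computed exactly in parallel time $\kappa\log^{O(1)}N$ on $N^{O(1)}$ processors, with unit-cost arithmetic and comparisons.
\end{corollary}

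\begin{proof}
A synchronous round consists of taking minima, sorting and prefix sums. By Theorem \ref{thm:main}, the sets $K_h$ are known after $O(\kappa\log^{23}N)$ rounds. The saturation levels solve the system $\sum_h\mu_i(K_h)t_h=c_i$, where $i$ and $h$ range over the bottlenecks. In the order of saturation this system is triangular with a positive diagonal. It is thus nonsingular, and can be solved in parallel arithmetic time $O(\log^2N)$ \cite{Csanky}.
\end{proof}

\begin{remark}
Without noise the problem is P-hard, by the following simple reduction from circuit evaluation \cite{Ladner}, which may be folklore. Number the nodes of a NAND circuit in topological order, and give node $k$ a flow of weight one. Its private link has capacity $2k+1$ if $k$ is a gate, and $2k$ plus the input bit otherwise. A gate $k$ with distinct inputs $a,b$ also has a link of capacity $2a+2b+2k+2$, which carries flows $a,b,k$. By the bottleneck characterization, $x_k^*-2k$ is the value of node $k$.
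\end{remark}

General matrices can also express discrete greedy processes.

\begin{example}
Given a graph on $n$ vertices, create a link and a flow for each vertex. Put $\mu_l(l)=1$, $\mu_l(r)=n^{-6}$ for neighbors $r$ of $l$, and $\mu_l(r)=0$ otherwise. Let $c_l=e^{X_l/10}$ with independent Laplace variables $X_l$. With probability $1-O(1/n)$ the capacities are at most $n$ and differ pairwise by at least $n^{-3}$. Then the neighbors add at most $n^{-4}$ to any load, so a link saturates exactly when no neighbor of smaller capacity saturates. The bottlenecks therefore form the greedy maximal independent set for a uniformly random order. Theorem \ref{thm:main} thus contains, with a worse exponent, the known fact that this set is determined in polylogarithmically many rounds on every graph \cite{BFS,FN}.
\end{example}

\section{Conclusions}\label{sec:concl}

Under independent $\kappa$-smooth capacities, links which play best responses to each other's offers approach the equilibrium of G\k{a}sior and Drwal in $\kappa\log^{O(1)}N$ rounds with high probability, and converge geometrically afterwards. This holds for arbitrary routes and for arbitrary nonnegative consumption coefficients within the range bounded by $N$. The links need no common clock, no initialization and no knowledge of $\kappa$ or $N$. The dependence on $\kappa$ is optimal up to polylogarithmic factors.

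The theorem concerns the time needed to reach the equilibrium, and not its social welfare. Its logarithmic exponent is too large to give useful numerical estimates. It remains open whether $O(\kappa\log N+\log(1/\varepsilon))$ rounds suffice, as the tight bound for the greedy independent set would suggest.

\begin{thebibliography}{99}\small

\bibitem{AMO} Y. Afek, Y. Mansour, Z. Ostfeld. Convergence complexity of optimistic rate-based flow-control algorithms. {\it J. Algorithms} 30, 1999.

\bibitem{AS} B. Awerbuch, Y. Shavitt. Converging to approximated max-min flow fairness in logarithmic time. {\it INFOCOM}, 1998.

\bibitem{BG} D. Bertsekas, R. Gallager. {\it Data Networks}, 2nd ed. Prentice Hall, 1992.

\bibitem{BT} D. Bertsekas, J. Tsitsiklis. {\it Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{BFS} G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. {\it SPAA}, 2012.

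\bibitem{Charny} A. Charny, D. Clark, R. Jain. Congestion control with explicit rate indication. {\it ICC}, 1995.

\bibitem{Csanky} L. Csanky. Fast parallel matrix inversion algorithms. {\it SIAM J. Comput.} 5, 1976.

\bibitem{Dey} D. Dey, F. Dufoulon, W. K. Moses Jr., G. Pandurangan. Smoothed analysis for distributed MIS. arXiv:2611.16302, 2026.

\bibitem{DFO} J. Diakonikolas, M. Fazel, L. Orecchia. Fair packing and covering on a relative scale. arXiv:1808.02517, 2018.

\bibitem{DK} J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

\bibitem{FMS} P. Fatourou, M. Mavronicolas, P. Spirakis. Efficiency of oblivious versus nonoblivious schedulers for optimistic, rate-based flow control. {\it SIAM J. Comput.} 34, 2005.

\bibitem{FN} M. Fischer, A. Noever. Tight analysis of parallel randomized greedy MIS. {\it SODA}, 2018.

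\bibitem{GD} D. G\k{a}sior, M. Drwal. Pareto-optimal Nash equilibrium in capacity allocation game for self-managed networks. arXiv:1206.2448, 2012.

\bibitem{DRF} A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, I. Stoica. Dominant resource fairness: fair allocation of multiple resource types. {\it NSDI}, 2011.

\bibitem{Jaffe} J. Jaffe. Bottleneck flow control. {\it IEEE Trans. Commun.} 29, 1981.

\bibitem{Jose} L. Jose, S. Ibanez, M. Alizadeh, N. McKeown. A distributed algorithm to calculate max-min fair rates without per-flow state. {\it Proc. ACM Meas. Anal. Comput. Syst.} 3, 2019.

\bibitem{Ladner} R. Ladner. The circuit value problem is log space complete for P. {\it SIGACT News} 7, 1975.

\bibitem{Lawler} G. Lawler. A self-avoiding random walk. {\it Duke Math. J.} 47, 1980.

\bibitem{LY} H. Liu, Y. Yin. Simple parallel algorithms for single-site dynamics. {\it STOC}, 2022.

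\bibitem{MSZ} J. Mara\v{s}evi\'c, C. Stein, G. Zussman. A fast distributed stateless algorithm for $\alpha$-fair packing problems. arXiv:1502.03372, 2015.

\bibitem{Namyar} P. Namyar et al. Solving max-min fair resource allocations quickly on large graphs. arXiv:2310.09699, 2023.

\bibitem{RosTsai} J. Ros, W. K. Tsai. A theory of convergence order of maxmin rate allocation and an optimal protocol. {\it INFOCOM}, 2001.

\bibitem{QTBS} J. Ros-Giralt et al. A quantitative theory of bottleneck structures for data networks. arXiv:2210.03534, 2022.

\bibitem{ST} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\it J. ACM} 51, 2004.

\end{thebibliography}

\end{document}
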